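\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bnorm}[1]{\bigl\lVert #1 \bigr\rVert}
\newcommand{\pto}{\xrightarrow{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Derivation of the AMP Fixed Point from the Auxiliary
Gaussian Min--Max Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malik and Hassibi showed that, for regularized linear regression, the
fixed-point equations of approximate message passing (AMP) and their
Onsager correction follow when the Primary Optimization (PO) and the
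Auxiliary Optimization (AO) of the Convex Gaussian Min--max Theorem (CGMT)
share a solution. Their proof rests on the general CGMT error theory for
$M$-estimators. We give a short, self-contained proof of the same theorem.
We compare the AO solution with one explicit vector and bound the
difference in cost from below by a square plus a Cauchy--Schwarz defect.
The defect determines the direction of the solution, and the square then
determines its length. No Gaussian comparison inequality, compactification,
minimax exchange or uniqueness of the scalar saddle point is needed. As a
separate extension, we combine this bound with Gordon's inequality to
remove the assumption of a shared solution.
\end{abstract}

\section{Introduction}
Many problems in compressed sensing and statistics ask for an unknown
vector $x_0\in\R^n$ given $y=Ax_0+w$, where $A\in\R^{m\times n}$ is known
and $w\in\R^m$ is noise. A standard estimator is
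\begin{equation}\label{eq:rlr}
 \hat x\in\argmin_{x\in\R^n}
 \Bigl\{\frac12\norm{y-Ax}_2^2+\lambda F(x)\Bigr\},
\end{equation}
with $\lambda>0$ and a convex penalty $F(x)=\sum_i f(x_i)$.

When $A$ is Gaussian and $\delta_n:=m/n$ has a positive limit, two methods
describe $\hat x$ precisely. The first is the CGMT
\cite{stojnic,TOH,TAH}, which builds on Gordon's inequality \cite{gordon}.
It writes \eqref{eq:rlr} as a min--max problem, the PO, and compares it
with an AO in which two Gaussian vectors $g,h$ take the place of $A$. The
second is AMP \cite{DMM,BM11,BM12}, the iteration
\begin{equation}\label{eq:amp}
\begin{aligned}
 v^t&=x^t+A^\top z^t,\qquad x^{t+1}=\eta(v^t;\theta_t),\\
 z^{t+1}&=y-Ax^{t+1}
 +\delta_n^{-1}\bigl\langle\eta'(v^t;\theta_t)\bigr\rangle z^t.
\end{aligned}
\end{equation}
The last term is the Onsager correction, $\langle\cdot\rangle$ averages the
entries of a vector, and
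\[
 \eta(v;\theta):=\argmin_{x\in\R}
 \Bigl\{\frac12(x-v)^2+\theta f(x)\Bigr\}
\]
acts entrywise.

Malik and Hassibi \cite{MH} linked the two methods. Their main theorem
\cite[Theorem~3]{MH} says that if the PO and the AO share a solution, then
the optimality conditions form a fixed point of \eqref{eq:amp}, with the
right Onsager coefficient in the limit. They later used this principle to
design an algorithm for a robust LASSO \cite{MH2}. The fixed-point
equations themselves take a few lines of algebra. The difficulty is to
find the limiting norms of the error and of the residual. In \cite{MH}, the
first limit is imported from the main theorem of Thrampoulidis, Abbasi and
Hassibi \cite{TAH}. The second comes from perturbing the loss, applying the
theory of \cite{TAH} to each perturbed problem, and differentiating the
limiting value. These steps rely on the compactification, minimax exchange
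and uniform convergence results in \cite[Lemmas~5--9]{TAH}. We replace all
of this by one elementary inequality, which gives both limits together.

The closest earlier arguments are the LASSO analyses of Miolane and
Montanari \cite{MM} and of Celentano, Montanari and Wei \cite{CMW}. The idea
of comparing AO solutions with an explicit proximal vector is theirs. They
conclude through local strong convexity of the AO, which uses a positive
noise level and a localization step. Our inequality holds on all of $\R^n$
and includes the noiseless case, which the theorem of \cite{MH} allows.
Treating the noise level as an extra coordinate of the error is a device
found in \cite{stojnic}. Fixing a direction first and a length second
resembles the uniqueness arguments for Hilbert-space versions of the AO in
\cite{BK}.

\subsection{Contributions}
\begin{enumerate}
\item We prove the main theorem of \cite{MH}, stated here as
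Theorem~\ref{thm:main}. The probabilistic tools are the law of large
numbers, Gaussian integration by parts and the continuous mapping theorem.
The new step is Lemma~\ref{lem:key}. The KKT algebra and the scalar
stationarity calculation follow \cite{MH,TAH} and are given in full.
\item The same proof identifies $g$ and $h$ with the noise in the two AMP
channels (Theorem~\ref{thm:channels}, which is \cite[Theorem~4]{MH}).
Neither theorem needs the uniqueness of the scalar saddle point or the
moment condition on $\partial f$ assumed in \cite{MH}.
\item With Gordon's inequality as one further tool, we obtain the fixed
point without assuming that the solutions match
(Theorem~\ref{thm:unmatched}). This completes a route proposed in
\cite{MH}. It is not used in the proofs of the first two theorems.
\end{enumerate}
We do not treat the extension to non-quadratic losses in
\cite[Section~IV]{MH}.

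\subsection{Organization}
Section~\ref{sec:setup} fixes the model and the optimization problems.
Section~\ref{sec:main} states the main results, and
Section~\ref{sec:ext} states the extension. Their proofs are in
Appendices~\ref{app:main} and~\ref{app:ext}, respectively.

\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation}
In both $\R^m$ and $\R^n$ we normalize by $m$:
\[
 a\cdot b:=a^\top b/m,\qquad \norm{a}:=\norm{a}_2/\sqrt m .
\]
We write $t_+=\max\{t,0\}$ and use $\pto$ for convergence in probability.
An event holds with high probability if its probability tends to one.

The function $f:\R\to(-\infty,\infty]$ is proper, closed and convex. Hence
$\eta$ is continuous on $\R\times(0,\infty)$, it is nondecreasing and
$1$-Lipschitz in $v$, and
\begin{equation}\label{eq:prox}
 x=\eta(v;\theta)\iff v-x\in\theta\,\partial F(x).
\end{equation}
Its derivative in $v$ is $\eta'\in[0,1]$, set to zero where it does not
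exist.

\subsection{Problem Setup}
Let $m,n\to\infty$ with $\delta_n\to\delta\in(0,\infty)$. The entries of
$x_0$ and of $w$ are i.i.d.\ copies of square-integrable variables $X_0$
and $W$, and $\sigma_w^2:=\E[W^2]\ge0$. The matrix $A$ is independent of
$(x_0,w)$ and has i.i.d.\ $\mathcal N(0,1/m)$ entries. As in \cite{MH},
$g\in\R^m$ and $h\in\R^n$ are independent standard Gaussian vectors, and
$(g,h)$ is independent of $(x_0,w)$. The pair $(g,h)$ may depend on $A$.
The scalar $H\sim\mathcal N(0,1)$ is independent of $X_0$.

\subsection{CGMT Formulation}
Put $e=x-x_0$ and $R(e):=\lambda F(x_0+e)/m$. After division by $m$, the PO
and the AO of \cite{MH} are
\begin{align}
 &\min_e\max_u\Bigl\{u\cdot(w-Ae)-\tfrac12\norm{u}^2+R(e)\Bigr\},
 \label{eq:po}\\
 &\min_e\max_u\Bigl\{u\cdot(w+\norm{e}g)-\norm{u}\,h\cdot e\notag\\
 &\hspace{10em}-\tfrac12\norm{u}^2+R(e)\Bigr\}.\label{eq:ao}
\end{align}
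The associated scalar problem is
$\max_{\beta\ge0}\min_{\tau>0}D(\tau,\beta)$, where
\begin{multline}\label{eq:D}
 D(\tau,\beta):=\frac{\delta\beta}{2}
 \Bigl(\frac{\sigma_w^2}{\tau}+\tau-\beta\Bigr)\\
 +\E\min_{t\in\R}\Bigl\{\frac{\beta t^2}{2\tau}-\beta Ht
 +\lambda f(X_0+t)\Bigr\}.
\end{multline}
This is \cite[Eqs.~(14)--(15)]{MH} with the square expanded and $H$
replaced by $-H$. The expectation is finite because $f$ is finite somewhere
and has an affine minorant. Given a saddle point
$(\tau_*,\beta_*)\in(0,\infty)^2$, set
\begin{gather*}
 \mu_*:=\beta_*/\tau_*,\qquad \theta_*:=\lambda/\mu_*,\qquad
 \sigma_*^2:=\tau_*^2-\sigma_w^2,\\
 V:=X_0+\tau_*H,\qquad T:=\eta(V;\theta_*)-X_0 .
\end{gather*}
The following stationarity equations are standard \cite{TAH,MH}. We prove
them in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
We have $\E[T^2]=\delta\sigma_*^2$, $\E[HT]=\delta(\tau_*-\beta_*)$ and
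$\E[\eta'(V;\theta_*)]=\delta(1-\mu_*)$.
\end{lemma}

\section{Main Results}\label{sec:main}
We begin with the two matching assumptions of \cite{MH}.

\begin{assumption}\label{asm:match}
The PO \eqref{eq:po} and the AO \eqref{eq:ao} have a common saddle point
$(e^*,u^*)$. We write $x^*:=x_0+e^*$.
\end{assumption}

\begin{assumption}\label{asm:sub}
The two stationarity conditions in $e$ hold with the same subgradient. When
$e^*\ne0$, this reads
\begin{equation}\label{eq:kkt}
 A^\top u^*=\norm{u^*}\,h-\frac{g\cdot u^*}{\norm{e^*}}\,e^*
 \in\lambda\,\partial F(x^*).
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:main}
Let $D$ have a saddle point $(\tau_*,\beta_*)\in(0,\infty)^2$ with
$\sigma_*>0$, and let Assumptions~\ref{asm:match} and~\ref{asm:sub} hold.
With high probability there are $\widehat\mu>0$ and vectors $v^*,z^*$ such
that
\begin{align}
 v^*&=x^*+A^\top z^*,\label{eq:fpv}\\
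 x^*&=\eta(v^*;\lambda/\widehat\mu),\label{eq:fpx}\\
 z^*&=y-Ax^*+(1-\widehat\mu)z^*,\label{eq:fpz}
\end{align}
and $\widehat\mu\pto\beta_*/\tau_*$. If in addition $\eta'$ is almost surely
jointly continuous at $(V,\theta_*)$, then
\begin{equation}\label{eq:onsager}
 1-\widehat\mu-\frac1{\delta_n}
 \bigl\langle\eta'(v^*;\lambda/\widehat\mu)\bigr\rangle\pto0 .
\end{equation}
Thus, up to a vanishing error in the Onsager coefficient, \eqref{eq:amp} is
the iteration obtained from \eqref{eq:fpv}--\eqref{eq:fpz} by successive
substitution.\hfill$\square$
\end{theorem}

\begin{theorem}\label{thm:channels}
With high probability, the vectors constructed in Theorem~\ref{thm:main}
satisfy
\begin{equation}\label{eq:channels}
 v^*=x_0+\widehat\tau h,\qquad \widehat kz^*=w+\widehat\sigma g,
\end{equation}
for scalars $\widehat\tau\pto\tau_*$, $\widehat\sigma\pto\sigma_*$ and
$\widehat k\pto1$.\hfill$\square$
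\end{theorem}

Both theorems come from comparing $e^*$ with
\begin{equation}\label{eq:ebar}
 \bar e:=\eta(x_0+\tau_*h;\theta_*)-x_0 ,
\end{equation}
whose entries are i.i.d.\ copies of $T$. The subgradient inequality at
$\bar e$ bounds the excess AO cost of $e^*$ from below by two nonnegative
terms, so both must be small. One makes $e^*$ nearly a multiple of
$\bar e$. The other makes that multiple nearly one.

\section{Extension to Unmatched Solutions}\label{sec:ext}
Malik and Hassibi observe that their assumptions could be dropped if the
empirical law of the vector $\hat v$ below were known, and they leave that
step open. For the LASSO it is known from \cite{MM}, and related normality
results for other convex penalties appear in \cite{BZ}. We prove it for
every $f$ in our setup.

\begin{theorem}\label{thm:unmatched}
Let $D$ have a saddle point $(\tau_*,\beta_*)\in(0,\infty)^2$ with
$\sigma_*>0$, and let $\hat x$ be a minimizer in \eqref{eq:rlr}. Put
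\[
 \hat z:=(y-A\hat x)/\mu_*,\qquad \hat v:=\hat x+A^\top\hat z .
\]
The empirical law of the pairs $(\hat v_i,x_{0,i})$ converges weakly, in
probability, to the law of $(V,X_0)$. The conclusions of
Theorem~\ref{thm:main} hold for
$(x^*,v^*,z^*,\widehat\mu)=(\hat x,\hat v,\hat z,\mu_*)$ without
Assumptions~\ref{asm:match} and~\ref{asm:sub}.\hfill$\square$
\end{theorem}

\onecolumn
\appendices

\section{Proofs for Matched Solutions}\label{app:main}
This appendix contains the whole proof of Theorems~\ref{thm:main}
and~\ref{thm:channels}. We derive the exact identities, then the scalar
equations, then the limits of the coefficients, and last the Onsager
relation.

Maximizing \eqref{eq:ao} over the direction and the length of $u$ leaves
the cost
\begin{equation}\label{eq:J}
 J(e):=\tfrac12b(e)^2+R(e),\qquad
 b(e):=\Bigl(\bnorm{w+\norm{e}g}-h\cdot e\Bigr)_+ .
\end{equation}
A maximizer has length $b(e)$ and points along $w+\norm{e}g$ when that
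vector is nonzero. Since $(e^*,u^*)$ is a saddle point, $e^*$ minimizes $J$
and $u^*$ is a maximizer at $e^*$.

\subsection{The KKT Conditions}\label{app:kkt}
Put $\widehat\sigma:=\norm{e^*}$, $\widehat\beta:=\norm{u^*}=b(e^*)$ and
$a:=w+\widehat\sigma g$. Suppose that $\widehat\sigma$, $\widehat\beta$ and
$g\cdot a$ are positive. Appendix~\ref{app:limits} shows that this has high
probability. Then $u^*=\widehat\beta a/\norm{a}$, and we define
\begin{equation}\label{eq:coef}
 \widehat\mu:=\frac{g\cdot u^*}{\widehat\sigma}
 =\frac{\widehat\beta\,(g\cdot a)}{\widehat\sigma\norm{a}},\qquad
 \widehat\tau:=\frac{\widehat\beta}{\widehat\mu},\qquad
 \widehat k:=\frac{\norm{a}}{\widehat\tau},\qquad
 z^*:=\frac{u^*}{\widehat\mu},\qquad
 v^*:=x_0+\widehat\tau h .
\end{equation}
These definitions give \eqref{eq:channels}. Dividing \eqref{eq:kkt} by
$\widehat\mu$ gives
$A^\top z^*=v^*-x^*\in(\lambda/\widehat\mu)\,\partial F(x^*)$, which is
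\eqref{eq:fpv} and, by \eqref{eq:prox}, also \eqref{eq:fpx}. Stationarity of
the PO in $u$ gives $\widehat\mu z^*=u^*=y-Ax^*$, which is \eqref{eq:fpz}.

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
The unique minimizer in \eqref{eq:D} is
$t=\eta(X_0+\tau H;\lambda\tau/\beta)-X_0$. It is continuous in
$(\tau,\beta)$ and is $O(1+|X_0|+|H|)$ locally uniformly in $(\tau,\beta)$.
We may therefore differentiate under the expectation with $t$ held fixed:
\[
 \partial_\tau D=\frac{\beta}{2\tau^2}
 \bigl(\delta\tau^2-\delta\sigma_w^2-\E[t^2]\bigr),\qquad
 \partial_\beta D=\frac{\delta\tau^2+\delta\sigma_w^2+\E[t^2]}{2\tau}
 -\delta\beta-\E[Ht].
\]
Both derivatives vanish at $(\tau_*,\beta_*)$, where $t=T$. This gives the
first two identities. Gaussian integration by parts gives
$\E[HT]=\tau_*\E[\eta'(V;\theta_*)]$, and hence the third.\hfill$\square$

\subsection{Limits of the Coefficients}\label{app:limits}
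The law of large numbers and Lemma~\ref{lem:scalar} give
\begin{equation}\label{eq:lln}
 \norm{w}\pto\sigma_w,\quad \norm{g}\pto1,\quad g\cdot w\pto0,\quad
 \norm{h}\pto\delta^{-1/2},\quad \norm{\bar e}\pto\sigma_*,\quad
 h\cdot\bar e\pto\tau_*-\beta_* .
\end{equation}
Hence $b(\bar e)\pto\beta_*$. By \eqref{eq:prox} and \eqref{eq:lln},
\begin{equation}\label{eq:pbar}
 \bar p:=\beta_*h-\mu_*\bar e\in\lambda\,\partial F(x_0+\bar e),\qquad
 \bar p\cdot\bar e\pto\beta_*(\tau_*-\beta_*)-\mu_*\sigma_*^2
 =\mu_*\sigma_w^2-\beta_*^2 .
\end{equation}

\begin{lemma}\label{lem:key}
Let $\gamma_n\pto0$. Uniformly over all $e\in\R^n$ with
$J(e)\le J(\bar e)+\gamma_n$,
\[
 \norm{e-\bar e}\pto0,\qquad b(e)\pto\beta_*,\qquad J(e)-J(\bar e)\pto0 .
\]
\end{lemma}

\noindent\textbf{Proof.}
Write $b=b(e)$, and set
\[
 r:=\sqrt{\sigma_w^2+\norm{e}^2},\qquad
 \bar r:=\sqrt{\sigma_w^2+\norm{\bar e}^2}\pto\tau_*,\qquad
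 \Delta:=r\bar r-\sigma_w^2-e\cdot\bar e .
\]
Thus $\Delta\ge0$ is the defect in the Cauchy--Schwarz inequality for the
vectors $(\sigma_w,e)$ and $(\sigma_w,\bar e)$. Expanding the squares shows
that
\begin{equation}\label{eq:defect}
 2r\bar r\Delta=\sigma_w^2(r-\bar r)^2+\norm{\bar re-r\bar e}^2 .
\end{equation}
We use $\approx$ and $\gtrsim$ for relations that hold up to an error of
size at most $\varepsilon_n(1+r)$, where $\varepsilon_n\pto0$ does not
depend on $e$. By \eqref{eq:lln},
$\bnorm{w+\norm{e}g}^2=r^2+o_p(1)(1+r)^2$. Therefore
\begin{equation}\label{eq:b}
 b\approx(r-h\cdot e)_+,\qquad\text{and in particular}\qquad
 h\cdot e\gtrsim r-b .
\end{equation}
The subgradient inequality at $\bar e$, with \eqref{eq:pbar} and
\eqref{eq:b}, now gives
\begin{align}
 \gamma_n\ge J(e)-J(\bar e)
 &\ge\tfrac12b^2-\tfrac12b(\bar e)^2+\bar p\cdot(e-\bar e)\notag\\
 &\gtrsim\tfrac12b^2-\tfrac12\beta_*^2+\beta_*(r-b)
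 -\mu_*\,e\cdot\bar e-\mu_*\sigma_w^2+\beta_*^2\notag\\
 &\approx\tfrac12(b-\beta_*)^2+\mu_*\Delta ,\label{eq:key}
\end{align}
where the last line uses $\beta_*r\approx\mu_*r\bar r$. Both terms in
\eqref{eq:key} are nonnegative, so both are $\approx0$. The first gives
$b\approx\beta_*$. The second, by \eqref{eq:defect}, gives
$e\approx(r/\tau_*)\bar e$. Substituting these into \eqref{eq:b} yields
\[
 \beta_*\approx b\approx
 \Bigl(r-\frac r{\tau_*}(\tau_*-\beta_*)\Bigr)_+=\frac{\beta_*}{\tau_*}\,r .
\]
So $|r-\tau_*|\le o_p(1)(1+r)$, which forces $r\pto\tau_*$ uniformly. All the
errors above are therefore $o_p(1)$, and the three claims
follow.\hfill$\square$

\medskip
Since $J(e^*)\le J(\bar e)$, the lemma gives $\widehat\sigma\pto\sigma_*>0$
and $\widehat\beta\pto\beta_*>0$. By \eqref{eq:lln}, $\norm{a}\pto\tau_*$ and
$g\cdot a\pto\sigma_*>0$. The positivity required in Appendix~\ref{app:kkt}
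thus has high probability, and \eqref{eq:coef} gives
$\widehat\mu\pto\mu_*$, $\widehat\tau\pto\tau_*$ and $\widehat k\pto1$.

\subsection{The Onsager Coefficient}\label{app:onsager}
Where positivity fails, set $\widehat\mu=\mu_*$ and $v^*=x_0+\tau_*h$. Let
$I$ be an independent uniform index in $\{1,\dots,n\}$. The variable
$V_n:=x_{0,I}+\tau_*h_I$ has the law of $V$, and $v_I^*-V_n\pto0$ by
\eqref{eq:channels}. So $(v_I^*,\lambda/\widehat\mu,V_n)$ converges in law to
$(V,\theta_*,V)$. Since $\eta'$ is bounded and almost surely continuous at
$(V,\theta_*)$, the continuous mapping theorem gives
\[
 \E\Bigl|\bigl\langle\eta'(v^*;\lambda/\widehat\mu)\bigr\rangle
 -\bigl\langle\eta'(x_0+\tau_*h;\theta_*)\bigr\rangle\Bigr|
 \le\E\bigl|\eta'(v_I^*;\lambda/\widehat\mu)-\eta'(V_n;\theta_*)\bigr|
 \longrightarrow0 .
\]
The second average on the left tends to $\delta(1-\mu_*)$, by the law of
large numbers and Lemma~\ref{lem:scalar}. As $\widehat\mu\pto\mu_*$, this
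proves \eqref{eq:onsager} and completes the proof of
Theorems~\ref{thm:main} and~\ref{thm:channels}.\hfill$\square$

\section{Proofs for Unmatched Solutions}\label{app:ext}
We now prove Theorem~\ref{thm:unmatched}. Lemmas~\ref{lem:scalar}
and~\ref{lem:key} remain available, since they do not use the matching
assumptions. As in the LASSO analysis of \cite{MM}, we apply Gordon's
inequality once for the estimator and once for its subgradient.
Monotonicity of $\eta$ then combines the two results.

\subsection{Primal and Dual Formulation}
We use the one-sided comparison in the following form.

\begin{theorem}[{Gordon \cite{gordon}; see \cite[Corollary~G.1]{MM}}]
\label{thm:gordon}
Let $S\subset\R^n\times\R^k$ and $U\subset\R^m$ be compact, and let
$\psi=\psi(e,q,u)$ be continuous on $S\times U$. Then
\[
 \PP\Bigl(\min_{(e,q)\in S}\max_{u\in U}\{\psi-u\cdot Ae\}\le0\Bigr)
 \le2\,\PP\Bigl(\min_{(e,q)\in S}\max_{u\in U}
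 \{\psi+\norm{e}\,g\cdot u-\norm{u}\,h\cdot e\}\le0\Bigr).
\]
\end{theorem}

Condition on $(x_0,w)$, let $U$ be the unit sphere, and take
$\psi=u\cdot(w-q)$. This gives \eqref{eq:G1} below. The same argument for
$-A^\top$, with the roles of $g$ and $h$ exchanged, gives \eqref{eq:G2}:
\begin{align}
 \PP\bigl(\exists(e,q)\in S:\ q=w-Ae\bigr)
 &\le2\,\PP\bigl(\exists(e,q)\in S:\
 \bnorm{w+\norm{e}g-q}\le h\cdot e\bigr),\label{eq:G1}\\
 \PP\bigl(\exists(u,p)\in S':\ p=A^\top u\bigr)
 &\le2\,\PP\bigl(\exists(u,p)\in S':\
 \bnorm{\norm{u}h-p}\le g\cdot u\bigr).\label{eq:G2}
\end{align}
By taking increasing unions, these bounds hold for all closed sets
$S\subset\R^n\times\R^m$ and $S'\subset\R^m\times\R^n$ determined by
$(x_0,w)$. Call a pair \emph{admissible} if it satisfies the inequality in
the corresponding event on the right.

Define the primal and dual objectives
\[
 \mathcal P(e,q):=\tfrac12\norm{q}^2+R(e),\qquad
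 \mathcal Q(u,p):=u\cdot w-\tfrac12\norm{u}^2+\inf_e\{R(e)-p\cdot e\}.
\]
They are lower and upper semicontinuous, respectively. Put
$\hat e=\hat x-x_0$, $\hat u=w-A\hat e$ and $\hat p=A^\top\hat u$.
Optimality of $\hat x$ means that $\hat p\in\lambda\,\partial F(\hat x)$. By
\eqref{eq:prox}, this gives \eqref{eq:fpv}--\eqref{eq:fpz} for
$(\hat x,\hat v,\hat z,\mu_*)$. It also shows that the infimum in
$\mathcal Q(\hat u,\hat p)$ is attained at $\hat e$, so
$\mathcal P(\hat e,\hat u)=\mathcal Q(\hat u,\hat p)$. Finally, $f(X_0+T)$ is
integrable because the minimum in \eqref{eq:D} is. Hence
\[
 J(\bar e)\pto c:=\tfrac12\beta_*^2+\lambda\delta^{-1}\E[f(X_0+T)].
\]

\subsection{Nearly Optimal Admissible Pairs}
\begin{lemma}\label{lem:adm}
Let $\gamma_n\to0$.

(i) Uniformly over admissible $(e,q)$ with $\mathcal P\le c+\gamma_n$, we
have $\mathcal P\pto c$ and $\norm{e-\bar e}\pto0$.

(ii) Uniformly over admissible $(u,p)$ with $\mathcal Q\ge c-\gamma_n$, we
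have $\mathcal Q\pto c$ and $\norm{p-\bar p}\pto0$.
\end{lemma}

\noindent\textbf{Proof.}
In (i), the triangle inequality gives $\norm{q}\ge b(e)$. So
$\mathcal P(e,q)\ge J(e)$, and Lemma~\ref{lem:key} applies.

In (ii), put $\bar a:=w+\norm{\bar e}g$ and $d:=\norm{u}h-p$, so that
$\norm{d}\le g\cdot u$. With high probability
$b(\bar e)=\norm{\bar a}-h\cdot\bar e$. Bounding the infimum in $\mathcal Q$
by its value at $\bar e$ and rearranging gives
\[
 J(\bar e)-\mathcal Q(u,p)\ge\tfrac12\bigl(\norm{u}-b(\bar e)\bigr)^2
 +\bigl(\norm{u}\norm{\bar a}-u\cdot\bar a\bigr)
 +\bigl(\norm{\bar e}\,g\cdot u-d\cdot\bar e\bigr).
\]
The three terms are nonnegative and the left side is at most $o_p(1)$. So
each term tends to zero, and $\mathcal Q\pto c$. The first two terms give
$\norm{u}\pto\beta_*$ and $u\cdot\bar a\pto\beta_*\tau_*$. Hence
$\norm{u-\mu_*\bar a}\pto0$ and $g\cdot u\pto\mu_*\sigma_*$. The third gives
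$d\cdot\bar e\pto\mu_*\sigma_*^2$, while
$\norm{d}\le\mu_*\sigma_*+o_p(1)$. Hence $\norm{d-\mu_*\bar e}\pto0$, and
$\norm{p-\bar p}\pto0$ follows.\hfill$\square$

\subsection{Empirical Law and Onsager Coefficient}
Fix $\varepsilon>0$. By Lemma~\ref{lem:adm}, with high probability the
closed sets $\{\mathcal P\le c-\varepsilon\}$ and
$\{\mathcal Q\ge c+\varepsilon\}$ contain no admissible pair. Then
\eqref{eq:G1}--\eqref{eq:G2} show that
$\mathcal P(\hat e,\hat u)=\mathcal Q(\hat u,\hat p)\pto c$. Choose a
deterministic sequence $\gamma_n\to0$ such that this common value is within
$\gamma_n$ of $c$ with high probability.

Write $\eta(v)=\eta(v;\theta_*)$ and $\zeta(v):=v-\eta(v)$. Both functions
are nondecreasing, so for every $t\in\R$,
\begin{equation}\label{eq:split}
 (v-t)_+=\bigl(\eta(v)-\eta(t)\bigr)_++\bigl(\zeta(v)-\zeta(t)\bigr)_+ .
\end{equation}
Fix $t$ and a bounded Borel function $\chi$. With all operations taken
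entrywise, set
\[
 \Psi_1(e):=\bigl\langle\chi(x_0)\,(x_0+e-\eta(t))_+\bigr\rangle,\qquad
 \Psi_2(p):=\bigl\langle\chi(x_0)\,(p/\mu_*-\zeta(t))_+\bigr\rangle .
\]
These functions are Lipschitz for $\norm{\cdot}$, uniformly in $n$. We have
$x_0+\bar e=\eta(x_0+\tau_*h)$ and $\bar p/\mu_*=\zeta(x_0+\tau_*h)$. By the
law of large numbers and \eqref{eq:split}, $\Psi_1(\bar e)$ and
$\Psi_2(\bar p)$ have deterministic limits $\ell_1,\ell_2$ with
$\ell_1+\ell_2=\E[\chi(X_0)(V-t)_+]$. By Lemma~\ref{lem:adm}, with high
probability the closed sets
\[
 \{\mathcal P\le c+\gamma_n,\ |\Psi_1(e)-\ell_1|\ge\varepsilon\},\qquad
 \{\mathcal Q\ge c-\gamma_n,\ |\Psi_2(p)-\ell_2|\ge\varepsilon\}
\]
contain no admissible pair. So \eqref{eq:G1}--\eqref{eq:G2} give
$\Psi_1(\hat e)\pto\ell_1$ and $\Psi_2(\hat p)\pto\ell_2$. Since
$\hat x=\eta(\hat v)$ and $\hat p/\mu_*=\zeta(\hat v)$, adding these limits
gives
\[
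 \bigl\langle\chi(x_0)\,(\hat v-t)_+\bigr\rangle
 \pto\E\bigl[\chi(X_0)(V-t)_+\bigr].
\]
Let $\chi$ be the indicator of a half-line. The indicator of $\{v>t\}$ lies
between the left and right difference quotients of $t\mapsto-(v-t)_+$, and
$V$ has no atoms. Hence the empirical distribution function of
$(\hat v_i,x_{0,i})$ converges in probability, at every point, to that of
$(V,X_0)$. This is the claimed weak convergence. Under the continuity
condition on $\eta'$, it gives
\[
 \bigl\langle\eta'(\hat v;\theta_*)\bigr\rangle\pto
 \E[\eta'(V;\theta_*)]=\delta(1-\mu_*),
\]
which is \eqref{eq:onsager}.\hfill$\square$

\end{document}
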